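# From individual to joint probabilistic storage level constraints for independent batch inflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a reservoir fed by $k$ batches with fixed profiles and independent random starting times. We ask how likely an overflow at some time can be if its probability at each single time is at most $\varepsilon$. With $L=\ln(1/\varepsilon)$, the worst case over all profiles is exactly $\varepsilon\sum_{j<k}L^j/j!$. For piecewise constant profiles with $n$ switching points in total and $\varepsilon\le1/3$, the probability is at most $Cn\varepsilon L^{C\ln L}$. Here $C$ is an absolute constant, and the rates, durations and laws of the starting times are arbitrary. For $k\ge2$ constant profiles with normal starting times and small $\varepsilon$, the worst case has order $\min\{1,k\varepsilon L\}$. Thus the individual risk that guarantees a fixed joint reliability is $e^{-k+O(\sqrt k)}$ for general profiles, but $k^{-1-o(1)}$ for constant ones.

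## 1 Introduction

A feed tank is often supplied by a unit which delivers a known pattern at an uncertain time. For one such delivery, Henrion [12, Theorem 5] found that it makes no difference whether a limit on the filling level is imposed with a given probability at each time separately or at all times jointly. This is useful because the individual constraints are linear inequalities. The present paper asks what remains of this equivalence when several units feed the same tank.

Let $v_1,\dots,v_k$ be bounded, nonnegative profiles with compact support in $[0,\infty)$, and put $V_i(s)=\int_{-\infty}^s v_i$. Batch $i$ starts at a random time $\tau_i$. The $\tau_i$ are **independent**, with arbitrary distribution functions $F_i$. Under an extraction rate $x\in L^\infty([t_0,t_1])$, the cumulative inflow and the filling level are

$$\eta(t)=\sum_{i=1}^kV_i(t-\tau_i),\qquad m(t)=m_0+\eta(t)-\int_{t_0}^tx .$$

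For a random variable $Y$ and $u\in(0,1)$, write $Q_Y(u)=\min\{y\mid P(Y>y)\le u\}$. This function is nonincreasing and satisfies $P(Y>Q_Y(u))\le u\le P(Y\ge Q_Y(u))$. For uniform $W$, the variable $Q_Y(W)$ has the law of $Y$.

Given constant limits $m_*,m^*$, the individual constraints $P(m(t)>m^*)\le\varepsilon$ and $P(m(t)<m_*)\le\varepsilon$ read

$$m_0-m^*+Q_{\eta(t)}(\varepsilon)\le\int_{t_0}^tx\le m_0-m_*-Q_{-\eta(t)}(\varepsilon)\qquad\forall t\in[t_0,t_1].\tag{1}$$

We study the *joint risk*

$$R(\varepsilon)=P\big(\eta(t)>Q_{\eta(t)}(\varepsilon)\text{ for some }t\in[t_0,t_1]\big)$$

and its analogue $R_-(\varepsilon)$ for $-\eta$. The paths of $\eta$ are nondecreasing and share a Lipschitz constant, so the quantile curve is nondecreasing and Lipschitz. The left inequality in (1) is therefore an equality for some $m_0$ and some $x\ge0$. Hence $R(\varepsilon)$ is exactly the largest overflow probability which that inequality permits. Throughout, $L=\ln(1/\varepsilon)$.

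For $k=1$, the result of [12] gives $R(\varepsilon)\le\varepsilon$. In general, individual constraints can be very unreliable, as the reservoir computations in [1] illustrate. Bonferroni's inequality, the usual remedy [14], loses a factor equal to the number of time steps and gives nothing in continuous time. For identical instantaneous batches with i.i.d. starting times, $\eta$ is a multiple of an empirical distribution function, and our question is the calibration of a minimum p-value statistic in the sense of Berk and Jones [3]; see [8] for its asymptotics. That theory relies on the distribution of uniform order statistics, which is not available for unequal, overlapping batches.

Section 2 determines the worst case for general profiles. Section 3 contains the main result, a distribution-free bound for piecewise constant profiles, together with a lower bound that matches it up to a factor $\varepsilon^{-o(1)}$. The central step of its proof occupies Section 4. Section 5 gives the exact order for normal starting times and the consequences for the choice of $\varepsilon$.

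## 2 The general case

With independent uniform variables $U_i$ on $(0,1)$, we may write

$$\eta(t)=\sum_{i=1}^kf_i(t,U_i),\qquad f_i(t,\cdot)\text{ nonincreasing},\tag{2}$$

where $f_i(t,u)=V_i(t-F_i^{-1}(u))$. The process $-\eta$ has the same form, with $-f_i(t,1-u)$ in place of $f_i(t,u)$. For this reason the upper bounds in Theorems 1 and 2 also hold for $R_-$.

**Theorem 1.** *For all $k\ge1$ and $\varepsilon\in(0,1)$, the supremum of $R(\varepsilon)$ over all profiles, horizons and laws of the independent starting times is*

$$\varepsilon\sum_{j=0}^{k-1}\frac{L^j}{j!}.\tag{3}$$

*Proof.* Suppose that the outcome $U=u$ exceeds the quantile curve at time $t$. Then so does every outcome in $\prod_i(0,u_i]$, whence $\prod_iu_i\le\varepsilon$. Since $-\sum_i\ln U_i$ is gamma distributed, the probability of $\prod_iU_i\le\varepsilon$ equals (3).

Conversely, choose finitely many boxes $\prod_i(0,a_i^j)$, $j=1,\dots,J$, with $a_i^j<1$ and volume at most $\varepsilon$, whose union has volume arbitrarily close to (3). Let $\tau_i=U_i$ and $0<\alpha<1$. Let $v_i$ consist of pulses of volume one on the intervals $[2j-a_i^j,\,2j-a_i^j+\alpha]$.

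At time $2j$, each batch has delivered $j-1$ full pulses and a fraction of pulse $j$. The event $\eta(2j)>kj-1$ requires all $k$ fractions to be positive, so it is contained in the $j$th box. Consequently $Q_{\eta(2j)}(\varepsilon)\le kj-1$. The event does occur if $U_i\le a_i^j-\alpha$ for all $i$. Letting $\alpha\to0$ proves the assertion. ■

For ten batches and joint reliability $0.9$, formula (3) demands $\varepsilon\approx7\cdot10^{-7}$. The extremal profiles, however, are switched on and off many times.

## 3 Piecewise constant profiles

Suppose now that $v_i$ is piecewise constant with $n_i\ge1$ switching points, including its beginning and end, and put $n=\sum_in_i$. Constant profiles, the basic case in [12], have $n=2k$. In (2), the function $f_i(\cdot,u)$ is then continuous and piecewise affine, with $n_i$ breakpoints that depend measurably on $u$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all piecewise constant profiles with $n$ switching points in total, all independent starting times and all $\varepsilon\le1/3$,*

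$$R(\varepsilon)\le C\,n\,\varepsilon\,L^{C\ln L}.$$

The paths of $\eta$ have at most $n$ breakpoints, but the quantile curve has no such evident bound. Already for two-point starting times, it is an order statistic of $2^k$ paths. The point is that a curve with few pieces exists once the risk may vary by a constant factor. Put

$$J_t=\{y\mid P(\eta(t)\ge y)\ge2\varepsilon,\ \ P(\eta(t)>y)\le201\varepsilon\}.$$

This is an interval containing $Q_{\eta(t)}(2\varepsilon)$. A *block* of a finite set $T\subset[t_0,t_1]$ is a set of consecutive points of $T$.

**Proposition 1.** *Let $\varepsilon$ be below a suitable absolute constant, and let $n\le1/\varepsilon$. Every finite $T\subset[t_0,t_1]$ can be split into $nL^{O(\ln L)}$ blocks, on each of which there is an affine function $\ell$ with $\ell(t)\in J_t$.*

Here and in Section 4, the constants in $O(\cdot)$ are absolute.

*Proof of Theorem 2.* Outside the hypotheses of Proposition 1, the bound exceeds one if $C$ is large. By continuity, it suffices to bound the probability of an exceedance on a finite set $T$, uniformly in $T$. The function $\ell$ of Proposition 1 satisfies $\ell(t)\le Q_{\eta(t)}(\varepsilon)$ and $P(\eta(t)>\ell(t))\le\beta:=201\varepsilon$.

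If $\eta-\ell$ is positive somewhere on $T$, then piecewise affinity makes it positive at an end point of a block or at one of the two neighbours in $T$ of a breakpoint of $\eta$. The end points contribute at most $2\beta$ per block.

Each of the at most $2n$ neighbours has the form $\sigma(U_i)$ for some $i$ and some measurable $\sigma:(0,1)\to T$. The function

$$\pi(t,u)=P\Big(f_i(t,u)+\sum_{j\ne i}f_j(t,U_j)>\ell(t)\Big)$$

is nonincreasing in $u$, so $u\,\pi(t,u)\le\int_0^1\pi(t,w)\,dw\le\beta$. By independence, the neighbour contributes

$$\int_0^1\pi(\sigma(u),u)\,du\le\int_0^1\min\{1,\beta/u\}\,du=\beta\,(1+\ln(1/\beta)).$$

Summing all contributions gives the theorem. ■

The factor $n$ and at least one logarithm are necessary.

**Proposition 2.** *For $k\ge2$, the supremum of $R(\varepsilon)$ over all horizons and all inflows of $k$ constant profiles with independent normal starting times is at least*

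$$1-\big(1-\varepsilon(1+L)\big)^{\lfloor k/2\rfloor}.$$

*Proof.* Choose finitely many rectangles $(0,a_j)\times(0,b_j)$ with $a_j,b_j<1$ and $a_jb_j<\varepsilon$, whose union has area close to $\varepsilon(1+L)$. Let $N_i,N_i'$ be independent standard normal variables with distribution function $\Phi$, and let $K\to\infty$.

For $i\le k/2$, use a pair of batches. The first starts at $4iK-K+N_i$ and has rate $1$ and duration $2K$. The second starts at $4iK+N_i'$ and has volume $K$ and duration $1/K$. A remaining batch, if any, is placed far beyond the horizon.

At time $t_{ij}=4iK+\Phi^{-1}(b_j)$, with probability tending to one, earlier pairs have finished, later pairs have not begun, and

$$\eta(t_{ij})=c_{ij}-N_i-K\,\mathbf 1\{\Phi(N_i')>b_j\}$$

with a constant $c_{ij}$. Thus the event $\{\eta(t_{ij})>c_{ij}-\Phi^{-1}(a_j)\}$ differs from $\{\Phi(N_i)<a_j,\ \Phi(N_i')<b_j\}$ by a set of vanishing probability. For large $K$ its probability is below $\varepsilon$, so it entails an exceedance of the quantile curve. The limiting events belonging to different pairs are independent, and the bound follows. ■

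Independence cannot be dropped. Take a single pair with $N_1'=-N_1$, and rectangles with $a_j+b_j=1+\varepsilon/2$. Each has probability $\varepsilon/2$, and finitely many of them cover almost the whole probability. So $R(\varepsilon)$ can be arbitrarily close to one for two dependent batches.

## 4 The discretized quantile curve

We prove Proposition 1 by constructing a random curve with few pieces which, at each fixed time, lies in $J_t$ with probability at least $5/6$. Most batches are distributed at random among polylogarithmically many groups, as in hashing methods for data streams [4]. The law of each group is estimated from a small number of paths, and these laws are then convolved.

Throughout this section, $\varepsilon$ is sufficiently small and $n\le1/\varepsilon$. Put

$$\lambda=\lceil L\rceil,\quad M=\lambda^7,\quad\theta=\frac1{6\lambda},\quad h=\frac M\theta,\quad G=\lambda^{17},\quad\delta=G^{-2},\quad r=\frac{3\lambda}\delta,\quad d=14\lambda^2.$$

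Let $u_j=e^{-j\delta}$, so that $u_r\le\varepsilon^3$. For $w\in(0,1)$, let $j(w)$ be the index $j\le r$ with $u_j\le w<u_{j-1}$, and let $j(w)=r$ if $w<u_r$. A *table* with entries $\varphi_1,\dots,\varphi_r$ is the random variable $\varphi_{j(W)}$, where $W$ is uniform.

At a fixed time $t$, write

$$S=\eta(t),\qquad X_i=f_i(t,U_i),\qquad c_i=f_i(t,1/2),\qquad D_i=X_i-c_i .$$

If $\sum_iP(D_i\ne0)\le M$, put $s=0$ and $w_i=P(D_i\neq0)$. Otherwise choose $s>0$, by continuity, such that the numbers $w_i=E\min\{1,D_i^2/s^2\}$ sum to $M$. In both cases,

$$P(|D_i|>s)\le w_i\le1,\qquad\sum_iw_i\le M.$$

The first lemma shows that errors of size $ds$ are harmless. It combines a Bernoulli decomposition (cf. [2]) with the layer argument of Littlewood–Offord theory.

**Lemma 1.** *For all $y$, we have $P(S\ge y-ds)\le2P(S\ge y)+\varepsilon^2$. The same holds with $>$ in both events.*

*Proof.* Assume $s>0$. Esseen's inequality [6] provides an absolute constant $A_0$ such that, for independent variables $X_i$ and independent copies $X_i'$,

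$$\sup_yP\Big(y\le\sum_{i\in I}X_i\le y+s\Big)\le A_0\Big(\sum_{i\in I}E\min\{1,(X_i-X_i')^2/s^2\}\Big)^{-1/2}.$$

As $c_i$ is a median, the expectations on the right are at least $w_i/2$. We can choose $b=\lambda^6$ disjoint index sets with $\sum w_i\ge32A_0^2$ on each. The sum $Y$ over such a set gives probability at most $1/4$ to any interval of length $s$. Hence $Q_Y(u)-Q_Y(u+\frac12)\ge s$ for $0<u<\frac12$.

Generate each $Y$ by drawing $u$ uniformly from $(0,\frac12)$ and then choosing between these two quantiles with a fair coin. Condition on everything except the $b$ coins. Then $S$ is a constant plus a weighted sum of fair $0$–$1$ variables, with all weights at least $s$.

Let $\psi_l(y)$ be the probability of $S\ge y$ given exactly $l$ ones. Changing $d$ randomly chosen zeros to ones shows that $\psi_{l+d}(y)\ge\psi_l(y-ds)$. For $l\le b/2+\sqrt{b\lambda}$,

$$\binom b{l+d}\Big/\binom bl\ge\big(1-O(\lambda^{-5/2})\big)^d\ge\tfrac12 .$$

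The remaining $l$ have total probability at most $e^{-2\lambda}\le\varepsilon^2$, by Hoeffding's inequality. Summing over $l$ and removing the conditioning gives the first assertion. The second follows by a monotone limit in $y$. ■

From now on, ties between functions are broken by a fixed order of their indices. The next lemma is a weak form of the Clarkson–Shor bound [5].

**Lemma 2.** *For a family of continuous piecewise affine functions with $N\ge2$ pieces in total, and $a\ge2$, the ordered list of the $a$ largest members changes $O(a^2N\ln N)$ times along $T$.*

*Proof.* The upper envelope of $N$ line segments has $O(N\ln N)$ pieces [11]. Since $T$ is finite, our tie-breaking rule can be realized by adding small generic constants. So the largest member of any subfamily changes $O(N\ln N)$ times.

Keep each function independently with probability $1/a$. If the lists at two consecutive times differ, consider the first position where they do. With probability at least $a^{-2}(1-1/a)^{a-1}\ge1/(ea^2)$, the two functions at that position are kept and their common predecessors are discarded. In that case the largest member of the subfamily changes. Taking expectations proves the lemma. ■

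The next lemma uses rounded convolution along a binary tree, as in approximate counting of knapsack solutions [7]; see also [13]. The counting of pieces follows Gusfield's argument for parametric shortest paths [9].

**Lemma 3.** *Let $S^*(t)$ be a sum of $K$ independent tables, $2\le K\le2G$, whose entries are affine in $t$ on some block. This block can be split into $\lambda^{O(\ln\lambda)}$ blocks, on each of which there is an affine function $q$ with*

$$P(S^*(t)\ge q(t))\ge15\varepsilon,\qquad P(S^*(t)>q(t))\le31\varepsilon.\tag{4}$$

*Proof.* The sum $Y$ of two tables takes $r^2$ affine values with fixed probabilities. Split the block into at most $r^4$ blocks on which their order is constant. On each of these, the table $Y'$ with entries $Q_Y(u_j)$ has affine entries. Since $Y'\le Q_Y(e^{-\delta}W)$, and $Y'\ge Q_Y(W)$ unless $W<u_r$,

$$P(Y>y)-u_r\le P(Y'>y)\le e^\delta P(Y>y)\qquad\forall y.$$

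These inequalities survive the addition of an independent variable to $Y$ and $Y'$.

Merge the $K$ tables in this way along a balanced binary tree. This produces at most $(2r^4)^{\lceil\log_2K\rceil}=\lambda^{O(\ln\lambda)}$ blocks and a final table $S'$ with

$$P(S^*>y)-Ku_r\le P(S'>y)\le2P(S^*>y)\qquad\forall y.$$

The same holds with $\ge$. The entries of $S'$ are ordered, so $q=Q_{S'}(30\varepsilon)$ is a fixed entry and hence affine. It satisfies (4). ■

We now construct the tables. The following random data are drawn independently, once for all times:

- a uniformly random map $\gamma:\{1,\dots,k\}\to\{1,\dots,G\}$;
- a copy $U'$ of $U=(U_1,\dots,U_k)$;
- for each $j\le r$, a collection of $\delta^{-3}$ samples, each consisting of $\nu_j=\lfloor1/u_j\rfloor$ independent copies of $U$.

Let $H=H(t)$ consist of the $\min\{h,k\}$ indices with the largest values of $c_i-f_i(t,1-\theta)$. Define the groups $I_g=\gamma^{-1}(g)\setminus H$ and the variables

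$$Y_g=\sum_{i\in I_g}X_i,\qquad Z_g=\max\big(\{0\}\cup\{D_i\mid i\in I_g\}\big),\qquad Z_g^-=\max\big(\{0\}\cup\{-D_i\mid i\in I_g\}\big).$$

Let $B_g$ be the value of $Y_g-Z_g+Z_g^-$ at $U'$. Let $\kappa$ be the largest $u_j$ not exceeding $1/G$, so that $\kappa\ge1/(2G)$. Put

$$\alpha_j=\tfrac12\big((1-u_j)^{\nu_j}+(1-u_{j+1})^{\nu_j}\big).$$

If $u_j\ge\kappa$, compute the largest value of $Y_g$ within each of the $\delta^{-3}$ samples for $j$. Let $\hat y_{gj}$ be the $\lceil\alpha_j\delta^{-3}\rceil$th smallest of these maxima. If $u_j<\kappa$, define $\hat z_{gj}$ in the same way from $Z_g$.

The table of group $g$ has entries $\hat y_{gj}$ for $u_j\ge\kappa$ and $B_g+\hat z_{gj}$ for $u_j<\kappa$. The table of an index $i\in H$ has entries $f_i(t,u_j)$. Given the random data, let $S^*(t)$ be the independent sum of these $G+|H|$ tables.

**Lemma 4.** *For every realization of the random data, $T$ splits into $n\lambda^{O(1)}$ blocks on each of which $H$ is constant and all table entries are affine.*

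*Proof.* The samples used for $\hat y_{gj}$ have size $\nu_j\le2G$. Those used for $\hat z_{gj}$ may be very large. By monotonicity, however, the maximum of $Z_g$ over a sample is its value at the coordinatewise minimum of that sample. So the construction uses only $\lambda^{O(1)}$ paths $f_i(\cdot,u)$ for each batch. Cut $T$ at all their breakpoints.

By Lemma 2 and $\ln n\le\lambda$, another $n\lambda^{O(1)}$ cuts make $H$ constant. Each required value of $Z_g$ or $Z_g^-$ is a maximum over a fixed family, consisting of the zero function and functions indexed by $\gamma^{-1}(g)$, after deletion of at most $h$ members. There are $\lambda^{O(1)}$ such families, each with $O(n)$ pieces. Apply Lemma 2 with $a=h+1$ to all of them.

On each resulting block, the $B_g$ and all required values of $Y_g$ and $Z_g$ are affine. There are $\lambda^{O(1)}$ of these functions. Cutting wherever two of them change order makes the entries affine. ■

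**Lemma 5.** *Fix $t$. With probability at least $5/6$ over the random data, every number $q(t)$ satisfying (4) belongs to $J_t$.*

*Proof.* The symbol $P$ will refer to $U$ and to the uniform variables of the tables, with the random data held fixed. Each exceptional probability for the data tends to zero with $\varepsilon$, uniformly in the inflow and in $t$.

*Step 1: the groups.* For $i\notin H$, we have $P(D_i<-s)\le\theta$. Otherwise $c_i-f_i(t,1-\theta)>s$, and the same holds for all $h$ members of $H$. Each of them then has weight at least $\theta$, contradicting $\sum_iw_i\le M=h\theta$.

By Markov's inequality, except with probability $M^2/(G\theta^2)=36/\lambda$, the map $\gamma$ satisfies

$$\sum_g\ \sum_{i,j\in I_g,\ i\ne j}w_iw_j\le\theta^2.\tag{5}$$

Squaring the following sums and using (5) gives, for every $g$,

$$\sum_{i\in I_g}w_i\le2,\qquad\sum_{i\in I_g}P(D_i<-s)\le2\theta.\tag{6}$$

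Call $i$ *large* if $|D_i|>s$. Put

$$\bar D_i=D_i\mathbf 1\{|D_i|\le s\},\qquad b_g=\sum_{I_g}(c_i+E\bar D_i),\qquad\rho_g=\sum_{I_g}(\bar D_i-E\bar D_i).$$

The terms of $\rho_g$ are bounded by $2s$ in absolute value, and their total variance is at most $2s^2$. For $s>0$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $Ee^{\pm\rho_g/(2s)}\le e^{1/2}$. For $s=0$, we have $\rho_g=0$. In either case,

$$P(|\rho_g|>6\lambda s)\le4\varepsilon^3.\tag{7}$$

Call an outcome *regular* if no group contains two large indices and $|\rho_g|\le6\lambda s$ for all $g$. With $\Delta=7\lambda s$, a regular outcome satisfies

$$|Y_g-Z_g+Z_g^--b_g|\le\Delta\qquad\forall g.$$

By (5) and (7), $U'$ is regular except with probability $\theta^2+4G\varepsilon^3$. Assume that it is. Then $|B_g-b_g|\le\Delta$, and

$$Y_g\le B_g+Z_g+2\Delta\quad\text{for every regular outcome }U.\tag{8}$$

For an inequality in the other direction, consider the event

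$$E_g=\Big\{D_i\ge-s\ \ \forall i\in I_g,\quad\sum_{I_g}\min\{D_i,s\}\ge\sum_{I_g}E\bar D_i-6\lambda s\Big\}.$$

It is increasing in the $D_i$, and (6) and (7) give $P(E_g)>\chi:=1-3\theta$. On $E_g$, we have $Y_g\ge b_g+Z_g-\Delta\ge B_g+Z_g-2\Delta$. Increasing events in independent variables are positively correlated (Harris's inequality [10]). Applying this to $E_g$ and $\{Z_g\ge Q_{Z_g}(u)\}$ yields

$$B_g+Q_{Z_g}(u)\le Q_{Y_g}(\chi u)+2\Delta\qquad\forall u\in(0,1).\tag{9}$$

*Step 2: regularity in the tail.* Put $y_0=Q_S(100\varepsilon)$ and $A=\{S\ge y_0\}$. Neither depends on $\gamma$. The number $N_0$ of large indices satisfies $E2^{N_0}\le e^M$, so $P(N_0>3M)\le\varepsilon^2$.

For a fixed outcome with $N_0\le3M$, the random map puts two large indices into one group with probability at most $9M^2/G$. By Fubini's theorem and Markov's inequality, except with probability $36M^2/G$, the outcomes in $A$ with $N_0\le3M$ and such a collision have measure at most $P(A)/4$. Together with (7), this gives

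$$P(A,\ U\text{ regular})\ge\tfrac34P(A)-\varepsilon^2-4G\varepsilon^3\ge74\varepsilon.\tag{10}$$

*Step 3: the estimates.* A maximum of $\nu_j$ copies of a variable $Y$ is less than $Q_Y(u_j)$ with probability at most $(1-u_j)^{\nu_j}$. It is at most $Q_Y(u_{j+1})$ with probability at least $(1-u_{j+1})^{\nu_j}$. These two numbers differ by at least

$$\nu_j(u_j-u_{j+1})(1-u_j)^{\nu_j-1}\ge\delta/12.$$

By Hoeffding's inequality, except with probability $2Gr\,e^{-1/(288\delta)}$, all the estimates satisfy

$$Q_{Y_g}(u_j)\le\hat y_{gj}\le Q_{Y_g}(u_{j+1}),\qquad Q_{Z_g}(u_j)\le\hat z_{gj}\le Q_{Z_g}(u_{j+1}).\tag{11}$$

The exceptional probabilities so far sum to less than $1/6$. Fix data for which (5) and (8)–(11) hold.

*Step 4: comparison of $S^*$ and $S$.* Let $W_g$ and $W_i$, $i\in H$, be the uniform variables of the tables. Let $N$ count the groups with $W_g<\kappa$. Then $P(N>\lambda)\le1/\lambda!\le\varepsilon^3$.

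Obtain $W'$ by multiplying every coordinate of $W$ by $e^{-2\delta}$, and each $W_g<\kappa$ additionally by $\chi$. Since $e^{-2\delta}w<u_{j(w)+1}$, inequalities (9) and (11) give

$$S^*\le\sum_{i\in H}f_i(t,W_i')+\sum_gQ_{Y_g}(W_g')+2N\Delta.$$

The map $W\mapsto W'$ is injective. The image of the uniform measure on $\{N\le\lambda\}$ has density at most $e^{2\delta(G+h)}\chi^{-\lambda}\le3$. As $2\lambda\Delta=ds$, we obtain

$$P(S^*\ge y)\le3P(S\ge y-ds)+\varepsilon^3\qquad\forall y.\tag{12}$$

For the reverse comparison, couple $W_g$ with the variables of group $g$ so that $Y_g=Q_{Y_g}(W_g)$, independently for different groups. Set $Y_g^\circ=Y_g$ if $W_g\ge\kappa$, and $Y_g^\circ=B_g+Z_g$ otherwise. If $U$ is regular and $N\le\lambda$, then (8) gives

$$S\le\sum_{i\in H}X_i+\sum_gY_g^\circ+ds.$$

Moreover,

$$P(B_g+Z_g\ge y,\ W_g<\kappa)\le\min\{\kappa,P(B_g+Z_g\ge y)\}=P(B_g+Q_{Z_g}(W_g)\ge y,\ W_g<\kappa).$$

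Thus $Y_g^\circ$ is stochastically dominated by the variable which equals $Q_{Y_g}(W_g)$ for $W_g\ge\kappa$ and $B_g+Q_{Z_g}(W_g)$ otherwise. By (11), this variable is at most the table of group $g$ unless $W_g<u_r$. Likewise, $f_i(t,W_i)$ is at most the table of $i$ unless $W_i<u_r$. Independence and (10) now give

$$P(S^*\ge y_0-ds)\ge74\varepsilon-\varepsilon^3-(G+h)u_r>31\varepsilon.\tag{13}$$

Finally, let $q$ satisfy (4). By (12) and Lemma 1,

$$15\varepsilon\le6P(S\ge q)+4\varepsilon^2,$$

so $P(S\ge q)\ge2\varepsilon$. By (13) and (4), $q\ge y_0-ds$. Lemma 1 then gives $P(S>q)\le2P(S>y_0)+\varepsilon^2\le201\varepsilon$. ■

*Proof of Proposition 1.* Lemmas 3–5 provide a random function $q$ on $T$ which always has at most $N_1=n\lambda^{O(\ln\lambda)}$ affine blocks. For each $t$, it satisfies $q(t)\in J_t$ with probability at least $5/6$.

Going from left to right, split $T$ into maximal blocks $T_1,\dots,T_a$ that admit an affine selection from the intervals $J_t$. For $j<a$, the set $T_j^+$, consisting of $T_j$ and the next point, admits none. By Helly's theorem in the plane of affine functions, some three points of $T_j^+$ admit none.

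With probability at least $1/2$, we have $q(t)\in J_t$ at all three points. In that case a block boundary of $q$ lies between two consecutive points of $T_j^+$. These gaps are distinct for different $j$. Taking expectations gives $(a-1)/2\le N_1-1$. ■

## 5 Normal starting times and the choice of the individual risk

For normal starting times, a direct argument closes the gap to Proposition 2 and gives an explicit constant.

**Proposition 3.** *If the profiles are piecewise constant with $n$ switching points in total, the starting times are independent and nondegenerate normal, and $\varepsilon\le1/10$, then $R(\varepsilon)$ and $R_-(\varepsilon)$ are at most $110\,n\varepsilon L$.*

*Proof.* We may assume $n\le1/\varepsilon$. Write $\tau_i=\mu_i+\sigma_iN_i$ with standard normal $N=(N_i)$, and put $\rho=4\sqrt L$. The event $E=\{\max_i|N_i|\le\rho\}$ fails with probability at most $\varepsilon^2$.

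To each switching point $e$ of $v_i$, attach the window $\mu_i+e+[-\rho\sigma_i,\rho\sigma_i]$ with weight $1/\sigma_i$. Let $\omega(t)$ be the total weight of the windows containing $t$, so that $\int\omega=2n\rho$. Cut the horizon at the ends of all windows, and then further so that $\int\omega\le1/\rho$ on every cell. At most $2n+1+32nL$ cells result.

Fix a cell $[a,b]$, and let $I$ be the set of batches having a window that contains it. On $E$, all other batches have deterministic rates in this cell, with sum $c$. Let $w(t)$ have components $(t-a)/\sigma_i$ for $i\in I$ and zero otherwise. Let $Y_t$ be the value of $\eta(a)$ with $N-w(t)$ in place of $N$. Then $Y_t$ is nondecreasing in $t$, and $\eta(t)=Y_t+c(t-a)$ on $E$. With $y_t=Q_{\eta(t)}(\varepsilon)-c(t-a)$, it follows that $P(Y_t>y_t)\le\varepsilon+\varepsilon^2$.

The variable $Y_b$ arises from $Y_t$ by shifting $N$ by a vector of norm at most $1/\rho$. Under the shifted law, the logarithm of the likelihood ratio exceeds one with probability at most $e^{-\rho^2/8}=\varepsilon^2$. Therefore

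$$P(Y_b>y_t)\le\exp(1)(\varepsilon+\varepsilon^2)+\varepsilon^2\le3.1\,\varepsilon\qquad\forall t\in[a,b].$$

On $E$, an exceedance in the cell implies $Y_b>\inf_ty_t$, an event of probability at most $3.1\,\varepsilon$. Summation over the cells proves the bound for $R$. For $R_-$, repeat the argument for $-\eta$, using the left end of each cell. ■

Fix $p\in(0,1)$. For a class of inflows with $k$ batches, let $\varepsilon_k$ be the supremum of all $\varepsilon$ such that $R(\varepsilon)\le1-p$ throughout the class.

**Corollary 1.** *For independent starting times and $k\to\infty$, the following hold with positive constants depending only on $p$.*

1. *For arbitrary profiles and laws, $\ln(1/\varepsilon_k)=k+O(\sqrt k)$.*
2. *For constant profiles and arbitrary laws, $k^{-1}e^{-C_1(\ln\ln k)^2}\le\varepsilon_k\le C_2/(k\ln k)$.*
3. *For constant profiles and nondegenerate normal laws, $C_3/(k\ln k)\le\varepsilon_k\le C_2/(k\ln k)$.*

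*Proof.* By Theorem 1, in the first case $\ln(1/\varepsilon_k)$ is the $p$-quantile of a sum of $k$ independent standard exponential variables. The central limit theorem gives 1. Proposition 2 forces

$$\varepsilon_k\big(1+\ln(1/\varepsilon_k)\big)\le\frac{-\ln p}{\lfloor k/2\rfloor},$$

which gives the upper bounds in 2 and 3. The lower bounds follow from Theorem 2 and Proposition 3 with $n=2k$. ■

The same orders suffice for both limits at once. Indeed, if $R(\varepsilon)+R_-(\varepsilon)\le1-p$, then every solution of the linear system (1) satisfies

$$P(m_*\le m(t)\le m^*\ \ \forall t\in[t_0,t_1])\ge p.$$

Conversely, this joint constraint implies (1) with $1-p$ in place of $\varepsilon$. Its feasible set therefore lies between two explicit convex sets, without any convexity assumption on the laws of the starting times.

Theorem 2 settles the power of $k$ in Corollary 1, but its proof gives a very large constant. The exact factor between $L$ and $L^{C\ln L}$ for arbitrary laws is not determined here.
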